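\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\corr}{\mathit{corr}}
\newcommand{\poss}{\mathit{poss}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}

\title{How Large Must a Committee Be to Beat a Single Agent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community of uncertain agents has to decide $m$ binary issues. An external
party, which knows what is best for each agent, appoints a committee, educates
it, and lets it decide each issue by majority. One well-chosen agent always
sides with the informed majority on more than $m/2$ issues. We ask how large a
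committee is needed, in the worst case over all electorates, to reach $m/2+t$
issues. For $m^{0.9}\le t\le m/2$ we show that the answer is $m^{\Theta(t)}$.
For every integer $1\le t\le m/2$ it lies between $2^t-1$ and
$m^{O(t+\log m)}$. The same bounds hold for the number of agents that must be
educated when removing agents is free. If the party can also guide
delegations, then guaranteeing a fixed fraction of the issues above one half
takes $2^{\Theta(m)}$ educated agents in place of $m^{\Theta(m)}$. If
preferences are one-dimensional, then a committee of size $O(m^3)$ gets every
issue right.
\end{abstract}

\section{Introduction}

A large housing cooperative has a hundred yes/no questions on its agenda. Few
members have the time to study them. The board therefore plans to appoint a
panel, train the panelists until they know where their own interests lie, and
let them vote. It would like the panel to decide as the whole membership would
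if everyone were trained. Suppose that the board can predict the informed
opinions of every member. By averaging, some member agrees with the informed
majority on at least 51 questions, so a panel of one achieves that much. How
large must the panel be if the board wants to promise 60?

A random sample settles the lopsided questions, but on a close question it is
hardly better than a coin. The board has to choose the panel deliberately, and
a member who is added to fix one question also votes on all the others.

Alouf-Heffetz, Bulteau, Elkind, Talmon and Teh~\cite{source} introduced a
model for such situations. A benevolent party may educate agents, exclude
agents from the vote, or arrange delegations. Its goal is to guarantee the
informed-majority outcome on as many proposals as possible. They study the
complexity of using each tool optimally on a given instance. We ask how much
these tools can guarantee on \emph{every} instance, and at what cost.

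\subsection{Our Contribution}

Let $K(m,t)$ be the least $k$ such that every electorate with $m$ proposals
contains a committee of at most $k$ agents that, once educated, is certain to
decide at least $m/2+t$ proposals correctly. Each member has one vote, and the
size of the electorate is unrestricted.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,m_0>0$ such that, for all integers $m,t$
with $1\le t\le m/2$,
\[
2^t-1\ \le\ K(m,t)\ \le\ m^{C(t+\log m)} .
\]
If $m\ge m_0$ and $t\ge m^{0.9}$, then also $K(m,t)\ge m^{ct}$. In this range,
therefore, $K(m,t)=m^{\Theta(t)}$.
\end{theorem}

Thus one agent guarantees 50\% of the proposals, while guaranteeing 51\% takes
$m^{\Theta(m)}$ agents, as does guaranteeing 100\%. The theorem also gives the
rate in between: a fraction $\frac12+\varepsilon$ takes
$m^{\Theta(\varepsilon m)}$ agents, uniformly for
$m^{-0.1}\le\varepsilon\le\frac12$. For smaller $t$ our bounds do not match,
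though for $t\ge\log m$ their logarithms differ by a factor of only
$O(\log m)$.

The main step of the upper bound is to fix $2t$ proposals without losing more
than half of the others. We do this by adding a slightly biased sample of the
electorate, whose bias cancels exactly on the chosen proposals. For the lower
bound we need an electorate in which \emph{every} way of gaining $t$ proposals
is expensive. We build it from the incidences of points, lines and planes in a
finite projective space. Hard electorates are necessarily very large, and in
ours the contested proposals are decided by two votes.

The number $K(m,t)$ is also the worst-case number of agents that must be
educated when any agents may be removed for free
(Observation~\ref{obs:educate}). This lets us compare the tools. With
delegation, a fixed fraction above one half takes $2^{\Theta(m)}$ educated
agents (Theorem~\ref{thm:del}). In the one-dimensional domain
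of~\cite{source}, a committee of size $O(m^3)$ decides all proposals correctly
(Proposition~\ref{prop:1d}).

\subsection{Related Work}

Meir, Sandomirskiy and Tennenholtz~\cite{meir} show that a random committee of
size $k$ approximates the optimal social cost within a factor
$1+O(1/\sqrt k)$. Close issues matter little for social cost, whereas here
they count fully. Abramowitz and Mattei~\cite{frd} evaluate representatives by
their agreement with the issue-wise majority, and Magdon-Ismail and
Xia~\cite{xia} study the best number of representatives in a probabilistic
model. A barrier at one half also appears when one looks for a policy that is
close to the issue-wise majority and survives a vote as a
whole~\cite{fritsch,const}. We know of no earlier bounds on the trade-off
$K(m,t)$.

The closest mathematical work concerns the endpoint $t=m/2$, which we regard
as known in essence. Alon and Berman~\cite{ab} use the Steinitz lemma to bound
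the degrees of indecomposable regular hypergraphs. H{\aa}stad~\cite{hastad}
shows that a threshold function of $s$ variables can require integer weights
$s^{\Omega(s)}$, and Alon and Vu~\cite{av} obtain the sharp exponent for both
problems. These results concern solutions that meet every constraint.
Diakonikolas and Servedio~\cite{ds} note that, under a suitable distribution,
error $1/(s+2)$ still requires weights $2^{\Omega(s)}$. Such bounds are stated
in terms of the number of variables, which corresponds to the number of agent
types. In our problem that number is unrestricted, almost half of the
constraints may fail, and the answer is governed by the number of constraints
gained. We credit individual techniques where we use them.

\section{Preliminaries}\label{sec:prelim}

We first recall the model of~\cite{source} and then restate our question in
terms of matrices. Logarithms are binary.

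\paragraph{Voting instances}
An instance $I$ has a set $P$ of $m$ proposals and a nonempty finite set $N$
of agents. Agent $i$ benefits from the proposals in $P^+(i)$ and from no
others. She is certain about the proposals in $P^!(i)$ and votes on them
according to her interest. On the others she may vote either way. Approval of
$p$ is \emph{correct} if at least half of the agents benefit from $p$, and
rejection is correct if at least half do not. If both are correct, then $p$ is
\emph{tied}. An outcome is \emph{possible} if it can receive at least half of
the votes. We write $\corr(p,I)$ and $\poss(p,I)$ for the sets of correct and
possible outcomes.

\paragraph{The three tools}
\emph{Educating} an agent makes her certain about every proposal.
\emph{Removing} her excludes her from the vote. Agent $i$ is willing to
\emph{delegate} to agent $j$ if $|P^!(i)|<|P^!(j)|$ and they agree on all
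proposals about which both are certain. A delegating agent casts the ballot of
the agent at the end of her delegation chain. If these tools turn $I$ into
$I'$, we call $p$ \emph{secured} when $\poss(p,I')\subseteq\corr(p,I)$.
Appointing a \emph{committee} $S\subseteq N$ means educating $S$ and removing
everybody else. So $K(m,t)$ is the worst-case size of a smallest committee
that secures at least $m/2+t$ proposals.

\paragraph{Margins}
Let $A_{pi}=1$ if the outcome that agent $i$ truly prefers on $p$ is correct,
and let $A_{pi}=-1$ otherwise. The \emph{margin} of $S\subseteq N$ on $p$ is
$A_p(S)=\sum_{i\in S}A_{pi}$. A nonempty committee secures $p$ exactly when
its margin on $p$ is positive. All row sums of $A$ are positive. Conversely,
every $\pm1$ matrix with positive row sums arises from an instance without
tied proposals, by setting $P^+(i)=\{p:A_{pi}=1\}$. Some column sum of $A$ is
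positive, so a single agent secures more than $m/2$ proposals.

\begin{example}
Take three agents and three proposals, where agent $i$ benefits from all
proposals except $p_i$. A committee of one secures two proposals. A committee
of two secures only one, as it splits evenly on the other two. Securing all
three takes the whole electorate.
\end{example}

\begin{observation}\label{obs:educate}
If any agents may be removed for free, then the worst-case number of agents
that must be educated to secure $m/2+t$ proposals, without delegation, is
$K(m,t)$.
\end{observation}

\begin{proof}
Appointing a committee shows that $K(m,t)$ suffices. Conversely, take a
worst-case instance without tied proposals, and make all agents uncertain
about everything. Every uneducated agent may then vote incorrectly. Hence the
educated agents who are not removed have a positive margin on every secured
proposal.
\end{proof}

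\paragraph{Three standard results}
We use the following facts.
\begin{itemize}
\item \emph{Steinitz lemma}~\cite{gs}. Vectors in $\R^d$ that have norm at
most $b$ and sum to zero can be ordered so that all partial sums have norm at
most $db$. This holds for every norm.
\item \emph{Littlewood--Offord inequality}~\cite{erdos}. A sum of $g$ nonzero
reals with independent uniform signs takes any given value with probability at
most $\binom{g}{\lfloor g/2\rfloor}2^{-g}\le(g+1)^{-1/2}$.
\item \emph{Sauer--Shelah bound for halfspaces}~\cite{sauer}. Given
$a_1,\dots,a_T\in\R^d$, there are at most $(T+1)^d$ sets of the form
$\{i:a_i\cdot x>0\}$ with $x\in\R^d$.
\end{itemize}

\section{Lower Bounds}\label{sec:lower}

In both of our constructions the proposals come in $\lfloor m/2\rfloor$ pairs,
with one extra unanimous proposal if $m$ is odd. A committee \emph{wins} a
pair if it secures both of its proposals. To secure $m/2+t$ proposals, it must
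win at least $t$ pairs.

We start with a doubling construction. The same pattern is used in lower
bounds for monotone majority circuits~\cite{cos}.

\begin{proposition}\label{prop:double}
$K(m,t)\ge 2^t-1$ for all integers $1\le t\le m/2$.
\end{proposition}

\begin{proof}
Each level $\ell=1,\dots,\lfloor m/2\rfloor$ has a left proposal, a right
proposal, $2^{\ell-1}$ left agents and $2^{\ell-1}$ right agents. An agent
benefits from both proposals of her own level, from no proposal of a higher
level, and from the lower-level proposals on her own side only. Every row sum
is $2^\ell-(2^\ell-2)=2$. If a committee has $x_\ell$ members of level $\ell$,
then its two margins at that level add up to
$2(x_\ell-\sum_{j<\ell}x_j)$. So each pair that it wins satisfies
$x_\ell>\sum_{j<\ell}x_j$, and winning $t$ pairs takes at least $2^t-1$
members.
\end{proof}

To replace the base $2$ by a power of $m$, we use pairs of rows $d+c$ and
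$d-c$. Here $d$ is supported on two tie-breaking agents, and $c$ is a random
combination of linear equations. The electorate satisfies all of these
equations. A small committee that contains many tie-breakers will violate many
of them, and the resulting noise will drown out the tie-breakers.

\subsection{Small systems with large solutions}

Let $q$ be a prime. Call the subspaces of $\F_q^4$ of dimensions $1,2,3$
\emph{points}, \emph{lines} and \emph{planes}. A \emph{projective check} has a
real variable $x_u$ for each point $u$ and a real variable $y_\pi$ for each
plane $\pi$. It consists of the equations
\[
\delta_\ell:=\sum_{u\subset\ell}x_u-\sum_{\pi\supset\ell}y_\pi=0
\qquad\text{for all lines }\ell .
\]
We allow some of the point variables to be replaced by $0$. The \emph{size} of
a projective check is its number of variables. A single homogeneous linear
equation with integer coefficients is also a check, and its size is the sum of
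the absolute values of its coefficients. A \emph{system} is a list of checks
of these two kinds, which may share variables. Its size is the sum of their
sizes.

The next two lemmas are proved in the Appendix. The first says that a
projective check can be tested as if it were one equation.

\begin{lemma}\label{lem:probe}
Every projective check has a random linear combination of its equations,
called its \emph{probe}, whose coefficients lie in $\{-1,0,1\}$ and which is
nonzero with probability at least $1/16$ on each assignment that violates the
check.
\end{lemma}

The probe of a single equation is its own linear form.

\begin{lemma}\label{lem:mult}
For every sufficiently large integer $r$ there is a system of size $O(r)$
whose real solutions are the multiples of one integer vector. This vector has
entries of absolute value $r^{O(r)}$. It has an \emph{input} coordinate equal
to $1$ and an \emph{output} coordinate $H$ with $|H|\ge r^{r/7}$.
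\end{lemma}

With single equations alone, Cramer's rule would give $|H|\le2^{O(r)}$. The
projective checks are the source of the larger base.

\subsection{From systems to electorates}

\begin{lemma}\label{lem:pair}
There is a constant $C_0$ such that the following holds for every sufficiently
large integer $D$. There is an electorate of at most $D^{C_0D^3}$ agents,
divided into at most $C_0D^3$ groups with size vector $w$, and a random pair
$(a,a')$ of $\pm1$ vectors indexed by the groups, such that
\begin{enumerate}
\item[(i)] $a\cdot w=a'\cdot w=2$ always;
\item[(ii)] every integer vector $x$ with $0\le x\le w$ and
$\|x\|_1<D^{D^3/4}$ satisfies
\[
\Pr[\,a\cdot x>0\text{ and }a'\cdot x>0\,]\le 100/\sqrt D .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The system.} Apply Lemma~\ref{lem:mult} with $r=D^2$, so that
$|H|^D\ge D^{D^3/4}$. We protect the equations $z_{i+1}=Hz_i$ by a
Reed--Solomon code~\cite{rs}. For $j=1,\dots,2D$, \emph{module} $j$ has
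variables $z_{j,0},\dots,z_{j,D}$, its own copy of the system of
Lemma~\ref{lem:mult}, and the requirements
\[
\text{input}=\sum_{i=0}^{D-1}j^i z_{j,i},\qquad
\text{output}=\sum_{i=0}^{D-1}j^i z_{j,i+1}.
\]
By Horner's rule, these requirements can be written with auxiliary variables
as equations of total size $O(D^2)$. For $j\ne j'$, the \emph{link}
$\{j,j'\}$ consists of the equations $z_{j,i}=z_{j',i}$ for $0\le i\le D$. The
whole system has size $O(D^3)$. Setting $z_{j,i}=H^i$ gives an integer
solution $\omega$ with entries of absolute value $D^{O(D^3)}$.

Next we give each occurrence of a variable its own copy. A coefficient
$\lambda$ in an equation is spread over $|\lambda|$ copies, and an occurrence
in a projective check gets one copy. The variable $z_{j,0}$ gets one further
copy, the \emph{signal} of module $j$. We list the copies of each variable and
equate consecutive ones. These equations join the module to which the variable
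belongs. Finally, we negate variables as needed so that $\omega\ge0$. Each
signal has value $1$ in $\omega$.

There are now $O(D^3)$ variables, and all probes have coefficients in
$\{-1,0,1\}$. Each variable occurs in a check of its own module. It has at
most three \emph{roles}, where a role is an occurrence in a check or being a
signal.

\emph{The electorate and the random pair.} For each variable $v$, create six
groups of $\omega_v$ agents each. Make the following choices independently.
\begin{enumerate}
\item For each variable, order its six groups uniformly at random. The three
consecutive pairs of groups are its \emph{slots}. Each role uses a different
slot, whose position is fixed in advance.
\item For each check, draw a probe and multiply it by a uniform sign.
\item Choose a module $j$ uniformly at random.
\end{enumerate}
Let $d$ be the indicator vector of the two groups in the signal slot of module
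$j$, and let $c$ be $0$ on these groups. If a slot has coefficient
$\sigma=\pm1$ in its signed probe, let $c=\sigma$ on both of its groups. On
every other slot let $c$ be $(1,-1)$. Put $a=d+c$ and $a'=d-c$. These are
$\pm1$ vectors. As $\omega$ satisfies every check, $c\cdot w=0$. Also
$d\cdot w=2$, which proves~(i).

\emph{Faults.} Fix $x$ as in~(ii). Call a module \emph{intact} if $x$ is
constant on the six groups of each of its variables, and these constants
satisfy its checks. Otherwise call it \emph{broken}. A \emph{fault} is a
broken module, or a link between two intact modules that these constants
violate. Let $f$ be the number of faults and $b\le f$ the number of broken
modules.

Suppose that some intact module $j$ has a nonzero signal. We claim that
$f\ge D$. Read the values $z_{j,i}$ from $x$, undoing the negations. If module
$j'\neq j$ is intact and the link $\{j,j'\}$ holds, then
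\[
\sum_{i=0}^{D-1}(j')^i\,(z_{j,i+1}-Hz_{j,i})=0 .
\]
If $f<D$, this holds for at least $D$ values of $j'$, so every coefficient
$z_{j,i+1}-Hz_{j,i}$ vanishes. Then $|z_{j,D}|\ge|H|^D>\|x\|_1$, a
contradiction.

\emph{Faults create noise.} The \emph{value} of a slot is the sum of $x$ over
its two groups. We evaluate each check on the values of its slots. A broken
module then has a violated check with probability at least $1/15$. This is
clear if $x$ is constant on the groups of each of its variables. Otherwise,
take a variable $v$ on whose groups $x$ is not constant, and a check of the
module that contains $v$. Fix the orderings of all other variables. At most
one value of the slot of $v$ satisfies the check, and the $15$ pairs of groups
of $v$ do not all have the same value.

By Lemma~\ref{lem:probe}, each fault thus has a check with a nonzero probe
value with probability at least $1/240$. For a faulty link this is certain,
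and different modules use independent randomness. So the number $g$ of nonzero
probe values stochastically dominates a binomial variable with parameters $f$
and $1/240$. Hence $\E[1/(g+1)]\le240/(f+1)$.

Given everything except the signs chosen in step~2, the number $c\cdot x$ is a
constant plus a signed sum of these $g$ values. If $a\cdot x$ and $a'\cdot x$
are both positive, then $|c\cdot x|<d\cdot x\le2$, so
$c\cdot x\in\{-1,0,1\}$. By the Littlewood--Offord and Jensen inequalities,
for each fixed $j$ this has probability at most
\[
3\,\E[(g+1)^{-1/2}]\le 47/\sqrt{f+1}.
\]
If the chosen module $j$ is intact, then either $d\cdot x=0$ or $f\ge D$. It
is broken with probability $b/(2D)$. The probability in~(ii) is therefore at
most
\[
\frac{47}{\sqrt D}+\frac{b}{2D}\cdot\frac{47}{\sqrt{b+1}}\le\frac{100}{\sqrt D}.
\qedhere
\]
\end{proof}

It remains to choose $\lfloor m/2\rfloor$ pairs that defeat all small
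committees at once. We keep $D$ as a parameter for use in
Section~\ref{sec:del}.

\begin{proposition}\label{prop:hard}
Let $m$ be sufficiently large, and let the integers $t,D$ satisfy
\[
m^{0.9}/2\le t\le m/2,\qquad D\ge t^{0.3},\qquad C_0D^3\le t/120 .
\]
There is an instance with $m$ proposals, none of them tied, and at most
$D^{C_0D^3}$ agents, in which no committee with fewer than $D^{D^3/4}$ members
secures $m/2+t$ proposals.
\end{proposition}

\begin{proof}
Take the electorate of Lemma~\ref{lem:pair}, and draw $M=\lfloor m/2\rfloor$
independent pairs of rows. All row sums are positive by~(i). Call a committee
small if it has fewer than $D^{D^3/4}$ members. Let $\beta$ be the probability
that some small committee wins at least $t$ pairs. We show that $\beta<1$ by
double sampling with a large second sample, as in~\cite{kpw}.

Put $\eta=100/\sqrt D$, and draw $M'=\lceil t/\eta\rceil$ further pairs. A
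fixed small committee wins at most $2t$ of these in expectation. By Markov's
inequality, with probability at least $\beta/2$ some small committee wins at
least $t$ of the first $M$ pairs and at most $4t$ of the others. If it wins
$u$ pairs in total, then at least $s=\max\{t,\lceil u/5\rceil\}$ of them are
among the first $M$.

Now fix all $M+M'$ pairs and put them in a random order, which leaves the
distribution unchanged. We have $2(M+M')+1\le t^2$. By the Sauer--Shelah
bound, at most $t^{2C_0D^3}\le t^{t/60}$ sets occur as the set of pairs won by
a committee. Also
\[
32M/M'\le 16m\eta/t=O(t^{1/9-3/20}),
\]
which is at most $t^{-1/30}$ for large $m$. A fixed set of $u$ pairs has at
least $s$ members among the first $M$ with probability at most
\[
2^u(M/M')^s\le(32M/M')^s\le t^{-t/30}.
\]
Hence $\beta/2\le t^{-t/60}$, and so $\beta<1$.
\end{proof}

Taking $D=\lfloor(t/(120C_0))^{1/3}\rfloor$ gives
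$K(m,t)\ge t^{\Omega(t)}=m^{\Omega(t)}$ for $t\ge m^{0.9}$. This completes the
lower bounds of Theorem~\ref{thm:main}.

\section{The Upper Bound}\label{sec:upper}

Fix integers $1\le t\le m/2$, and put
\[
Z=(16t)^{4t},\qquad B=8m^3\,(2t+1)!\,Z .
\]
The following lemma finds a way to reweight a large irredundant set of agents.
The reweighting has no effect on a small set $R'$ of proposals, and a large
effect on every other proposal.

\begin{lemma}\label{lem:split}
Let $A$ be a $\pm1$ matrix with row set $R$ and column set $X$, where
$1\le|R|\le m$ and $|X|\ge B$. Suppose that all row sums have absolute value
at most $2m^2$, and that no nonempty set of columns sums to zero. Then
$|R|\ge4t$, and there are $R'\subseteq R$ and $y\in[-1,1]^X$ such that
\[
2t\le|R'|\le 3t+\frac{|R|-3t}{2t},
\]
$(Ay)_p=0$ for $p\in R'$, and $|(Ay)_p|\ge|X|/B$ for $p\in R\setminus R'$.
\end{lemma}

\begin{proof}
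Put $\varepsilon=1/(4Z)$. We first make the rank robust, as is done in code
sparsification~\cite{kps}. As long as the rank can be lowered by deleting at
most $\varepsilon|X|/m$ columns, delete them. This happens at most $m$ times,
so the set $Y$ of remaining columns satisfies
$|X\setminus Y|\le\varepsilon|X|$. For the rest of the proof, rows are
restricted to $Y$.

\emph{The rank is at least $4t$.} Suppose that it is $d<4t$. Restrict the
columns to $d$ rows that span the row space. The row sums over $Y$ have
absolute value at most
$2m^2+\varepsilon|X|\le2\varepsilon|X|\le|Y|/Z$. So the mean column $\mu$
satisfies $\|\mu\|_\infty\le1/Z$. Subtract $\mu$ from each column and order
the columns by the Steinitz lemma. As $|Y|\ge Z$, we may consider the partial
sums of $0,1,\dots,Z$ original columns. They are integer vectors of sup-norm
at most $2d+1\le 8t-1$, and there are fewer than $Z$ such vectors. So two of
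them coincide. This gives a nonempty set of columns that sums to zero on the
$d$ rows, and hence on all rows, a contradiction. In particular, $|R|\ge4t$.

\emph{Choosing $R'$.} A \emph{flat} is a set of rows that contains every row
in its span. The empty set is a flat. Let $F$ be an inclusion-maximal flat
with $|F|<2t$. The flats that contain $F$ and have rank one higher partition
$R\setminus F$. There are at least $2t$ of them, because the total rank is at
least $4t$. Let $R'$ be the smallest. It has rank at most $2t$, and
\[
2t\le|R'|\le2t-1+\frac{|R|}{2t}\le3t+\frac{|R|-3t}{2t}.
\]

\emph{Choosing $y$.} Let $J$ be a basis of $R'$, and fix $p\in R\setminus R'$.
The rows in $J\cup\{p\}$ are independent. They remain so after any
$\varepsilon|X|/m$ or fewer columns are deleted, since such a deletion
preserves the rank. We can therefore greedily pick at least
$\varepsilon|X|/(m(2t+1))$ disjoint sets of $|J|+1$ columns on which these
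rows form a nonsingular matrix.

On each such set, take the vector of cofactors of row $p$, negated if
necessary. Its entries have absolute value at most $(2t)!$. It is orthogonal
to the rows in $R'$, and its inner product with row $p$ is at least $1$. Add
these vectors and divide by $(2t)!$. We obtain $y^p\in[-1,1]^X$, supported on
$Y$, such that $Ay^p$ vanishes on $R'$ and
\[
(Ay^p)_p\ge\frac{\varepsilon|X|}{m\,(2t+1)!}=\frac{2m^2|X|}{B}.
\]
Let $y=\frac1m\sum_p\xi_py^p$, with the $\xi_p$ independent and uniform in
$[-1,1]$. For each $p\notin R'$, conditioning on the other coefficients shows
that $|(Ay)_p|<|X|/B$ has probability at most $1/(2m)$. So some choice works
for all $p$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $k=\lceil\log m/\log(2t)\rceil$. Then
$K(m,t)\le(8B)^{k+1}=m^{O(t+\log m)}$.
\end{proposition}

\begin{proof}
We build the committee in rounds $i=0,1,\dots,k$, with decreasing budgets
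$\theta_i=B(8B)^{k-i}$. Along the way we change some entries of $A$ from $1$
to $-1$. This only lowers margins, so positive margins in the final matrix are
positive in the original one.

We maintain a set $R$ of active proposals, a set $S$ of appointed agents, and
a disjoint set $X$ of available agents. Initially $R=P$, $S=\varnothing$ and
$X=N$. Put $\Delta_i=2+i(m+1)$. As $k\le m-1$, we have $\Delta_i\le2m^2-2$ for
$i\le k$. At the start of round $i$ we require
\begin{equation}\label{eq:inv}
2t\le|R|<3t+\frac{m}{(2t)^i},\qquad
A_p(S\cup X)>0\ \text{ and }\ |A_p(S)|\le\Delta_i\quad(p\in R).
\end{equation}

In round $i$, first shrink $X$ to an inclusion-minimal set for
which~\eqref{eq:inv} holds. If $|X|\le2\theta_i$, output $S\cup X$ and stop.

Otherwise, lower entries in the rows $R$ and columns $X$ until
$A_p(S\cup X)\in\{1,2\}$ for all $p\in R$. This is possible because
$|X|>\Delta_i$. The set $X$ is still minimal, so no nonempty subset of it has
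margin zero on all of $R$. Also $|A_p(X)|\le2m^2$ for $p\in R$. Thus
Lemma~\ref{lem:split} applies, and gives $R'$ and $y$. It also gives
$|R|\ge4t$, which by~\eqref{eq:inv} is impossible for $i=k$. So the process
stops by round $k$.

Replacing $y$ by $-y$ if necessary, we have $(Ay)_p\ge|X|/B$ for at least half
of the proposals in $R\setminus R'$. Call these proposals \emph{settled}. Put
$\gamma=\theta_i/|X|<1/2$ and $z=\gamma(\mathbf 1+y)\in[0,1]^X$. Consider the
polytope of vectors in $[0,1]^X$ that have the same coordinate sum as $z$ and
the same inner products with the rows in $R$. A vertex of it has at most $m+1$
fractional coordinates. Rounding these down gives $T\subseteq X$ with
$|T|\le2\theta_i$ and $|A_p(T)-(Az)_p|\le m+1$ for $p\in R$.

The number $A_p(S)+\gamma A_p(X)$ is a convex combination of $A_p(S)$ and
$A_p(S\cup X)$, so its absolute value is at most $\Delta_i$. Hence
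\[
|A_p(S\cup T)-\gamma(Ay)_p|\le\Delta_{i+1}\qquad(p\in R).
\]
We move $T$ from $X$ to $S$ and replace $R$ by $R'$. Then~\eqref{eq:inv} holds
for round $i+1$.

A proposal settled in round $i$ now has margin at least
\[
\theta_i/B-2m^2=8\theta_{i+1}-2m^2>4\theta_{i+1}.
\]
Later rounds add at most $\sum_{j>i}2\theta_j\le4\theta_{i+1}$ agents, so this
margin stays positive. The output therefore secures the final set $R$ and at
least half of the other proposals. That is at least $m/2+|R|/2\ge m/2+t$
proposals. Its size is at most $4\theta_0\le(8B)^{k+1}$. Finally,
$\log B=O(t\log(2t)+\log m)$ and $k+1\le3\log m/\log(2t)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Adding Delegation}\label{sec:del}

Suppose now that the party first educates some agents, and may then remove any
agents and arrange any delegations that the remaining agents are willing to
make. Let $K^{\mathrm{del}}(m,t)$ be the worst-case number of agents that it
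must educate to secure $m/2+t$ proposals.

\begin{theorem}\label{thm:del}
Educating at most $2^m$ agents and arranging delegations always secures all
proposals, without removals. For sufficiently large $m$ and
$m^{0.9}\le t\le m/2$, we have $K^{\mathrm{del}}(m,t)\ge2^{\Omega(t)}$.
\end{theorem}

\begin{proof}
For each set that occurs as some $P^+(i)$, educate one agent with that set.
Every other agent with that set is either certain about everything or willing
to delegate to her. After these delegations, every ballot expresses the true
preferences of its owner.

For the lower bound, apply Proposition~\ref{prop:hard} with
$\lceil t/2\rceil$ in place of $t$ and with
$D=\lfloor(t/(4C_0\log t))^{1/3}\rfloor$. The electorate has at most $2^{t/4}$
agents, and $D^{D^3/4}=2^{\Omega(t)}$. Overwrite the preferences on
$\lfloor t/2\rfloor$ of the proposals so that no two agents agree on all of
them. Make every agent certain about these proposals and uncertain about the
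rest.

Any two agents now disagree on a proposal about which both are certain.
Education does not change this, so nobody can delegate. As in
Observation~\ref{obs:educate}, the educated agents who are not removed have a
positive margin on every secured proposal that was not overwritten. If there
are fewer than $D^{D^3/4}$ of them, then fewer than
$m/2+\lceil t/2\rceil+\lfloor t/2\rfloor=m/2+t$ proposals are secured.
\end{proof}

Consequently, for every fixed $\alpha\in(1/2,1]$, securing $\alpha m$
proposals takes $m^{\Theta(m)}$ educated agents in the worst case if the party
can remove agents. It takes $2^{\Theta(m)}$ if the party can arrange
delegations, with or without removals.

\section{The One-Dimensional Domain}\label{sec:1d}

In the one-dimensional domain of~\cite{source}, the proposals are ordered as
$p_1\prec\dots\prec p_m$, and each set $P^+(i)$ is an interval, possibly
empty. The three optimization problems studied there remain NP-hard in this
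domain. The size of the committee, however, becomes polynomial.

\begin{proposition}\label{prop:1d}
Every one-dimensional instance has a committee of at most $9m^3$ agents that
secures all proposals.
\end{proposition}

\begin{proof}
We may discard the tied proposals and assume that at least one proposal
remains. Represent agent $i$ by the vector that is $1$ on $P^+(i)$ and $-1$
elsewhere. Let $s_j=1$ if approving $p_j$ is correct, and $s_j=-1$ otherwise.
Let $S$ be an inclusion-minimal committee that secures all proposals. To its
vectors add dummy vectors $-2s_je_j$, where $e_j$ is a unit vector, until the
total $T$ satisfies $s_jT_j\in\{1,2\}$ for all $j$. No nonempty subfamily sums
to zero. Indeed, it would contain an agent, and removing its agents would
leave a smaller committee that secures all proposals.

For each vector $u$ of the family, the cyclic difference vector
$(u_{j+1}-u_j)_{j\in\Z_m}$ is either zero or of the form $2(e_a-e_b)$.
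Represent $u$ by a loop or by the arc $a\to b$, respectively. At each of the
$m$ nodes, the out-degree and the in-degree differ by
$|T_{j+1}-T_j|/2\le2$. So the arcs split into simple cycles and at most $m$
simple paths, each with at most $m$ arcs.

The vectors of a cycle sum to $c\mathbf 1$ for an integer $c$ with
$|c|\le2m$. The total of these integers has absolute value at most $2m^2+2$.
Order them by taking a negative one when the current sum is positive, and a
positive one otherwise, until one sign is exhausted. All partial sums then
have absolute value at most $2m^2+2$. They are distinct, so there are at most
$4m^2+4$ cycles. Hence $|S|\le m(4m^2+4)+m^2\le9m^3$.
\end{proof}

\section{Outlook}

For $t\ge m^{0.9}$ we have determined, up to a constant factor in the
exponent, how large a committee must be to secure $m/2+t$ proposals. Several
questions remain open:
(1) whether $\log K(m,t)$ drops from order $t\log m$ to order $t$ when $t$ is
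a small power of $m$;
(2) the leading constant in the exponent when $t/m$ is fixed;
(3) whether $K^{\mathrm{del}}(m,t)=2^{O(t)}$ throughout the range of
Theorem~\ref{thm:del}, which we have shown only for $t=\Omega(m)$;
(4) the correct polynomial in the one-dimensional domain.

\appendix

\section{Proofs Missing from Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:probe}}

We use these standard facts about $\F_q^4$. There are $(q^2+1)(q^2+q+1)$
lines. Each contains $q+1$ points and lies in $q+1$ planes. Two lines are
\emph{skew} if they share no point, and then they lie in no common plane. Each
line is skew to $q^4$ lines and meets $q(q+1)^2$ other lines. Invertible
linear maps act transitively on ordered pairs of skew lines, and on ordered
pairs of distinct lines that meet.

\begin{proof}
Identify $\F_q^4$ with $\F_{q^2}^2$. Its one-dimensional $\F_{q^2}$-subspaces
are $q^2+1$ pairwise skew lines. Let $\mathcal S$ be their image under a
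uniformly random invertible $\F_q$-linear map. The probe is
$\sum_{\ell\in\mathcal S}\pm\delta_\ell$, with independent uniform signs. Its
coefficients lie in $\{-1,0,1\}$ because the lines are skew. Fix an assignment
for which $\mathcal B=\{\ell:\delta_\ell\ne0\}$ contains some line $\ell_0$.

We first show that $\mathcal B$ is large. Write
$\F_q^4=\F_q^2\otimes\F_q^2$. The lines $a\otimes\F_q^2$ form a family
$\mathcal R$ of $q+1$ pairwise skew lines, and the lines $\F_q^2\otimes b$
form another such family $\mathcal R'$. Any $\ell\in\mathcal R$ and
$\ell'\in\mathcal R'$ meet in a point and span a plane. If one of the two
lines is fixed and the other varies, then we obtain each point of the fixed
line once, and each plane through it once. Therefore
\[
\sum_{\ell\in\mathcal R}\delta_\ell
=\sum_{\ell\in\mathcal R,\ \ell'\in\mathcal R'}(x_{\ell\cap\ell'}-y_{\ell+\ell'})
=\sum_{\ell'\in\mathcal R'}\delta_{\ell'} .
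\]
The same holds for the images of the two families under any invertible map.
Choose such a map uniformly among those that send a fixed member of
$\mathcal R$ to $\ell_0$. At least one of the other $2q+1$ lines must land in
$\mathcal B$. Each of them is uniformly distributed over a set of at least
$q^3$ lines. Hence $|\mathcal B|\ge q^3/(2q+1)\ge q^2/3$.

Let $U=|\mathcal S\cap\mathcal B|$. Its mean is
$\mu=|\mathcal B|/(q^2+q+1)\ge1/6$. Given that $\ell\in\mathcal S$, any other
line lies in $\mathcal S$ with probability at most $q^2/q^4$. So
$\E[U^2]\le\mu(1+|\mathcal B|/q^2)\le\mu(1+2\mu)$, and
\[
\Pr[U>0]\ge\frac{\mu^2}{\E[U^2]}\ge\frac{\mu}{1+2\mu}\ge\frac18 .
\]
If $U>0$, the random signs make the probe nonzero with probability at least
$1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mult}}

We need three auxiliary lemmas. The first shows that a projective check forces
$\Omega(q^3)$ of its variables to be divisible by $q$ in every integer
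solution. The rank computation in it is classical~\cite{smith}.

\begin{lemma}\label{lem:map}
Let $q$ be prime and $L=\binom{q+2}{3}$. There are a matrix
$G\in\{q,-1\}^{L\times L}$, invertible modulo $q$, and a projective check with
a vector $x$ of $L$ point variables, with the following property. For each
$x\in\R^L$, exactly one assignment to the plane variables satisfies the check,
and $L$ specified plane variables then equal $Gx/(q^2+q)$.
\end{lemma}

\begin{proof}
First keep all point variables. Let $F_{\pi u}=q$ if $u\subset\pi$, and
$F_{\pi u}=-1$ otherwise. The sum $\sum_{\pi\supset\ell}F_{\pi u}$ is $q^2+q$
if $u\subset\ell$, and $0$ otherwise. So $y=Fx/(q^2+q)$ satisfies the check.
For uniqueness, let $x=0$. Summing all equations gives $\sum_\pi y_\pi=0$.
Summing over the lines of one plane $\pi$ then gives $(q^2+q)y_\pi=0$.

Represent a point by a nonzero vector $u$, and a plane by a nonzero normal
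vector $\alpha$. Modulo $q$,
\[
F_{\pi u}\equiv-(\alpha\cdot u)^{q-1}
=-\sum_{e_1+\dots+e_4=q-1}\binom{q-1}{e_1,\dots,e_4}\alpha^e u^e .
\]
The sum has $L$ terms, and its multinomial coefficients are nonzero modulo
$q$. The monomials $u^e$ are linearly independent functions on $\F_q^4$, as
all exponents are below $q$. They vanish at $0$ and are invariant under
nonzero scaling, so they are also independent as functions on points. Hence
$F$ has rank $L$ modulo $q$. Let $G$ be an $L\times L$ submatrix that is
invertible modulo $q$, and replace the point variables outside its columns by
$0$.
\end{proof}

The second lemma groups equal coefficients, as in Yao's method for addition
chains~\cite{yao}.

\begin{lemma}\label{lem:long}
Fix a positive integer $C$, and let $s\ge2$. An equation $\sum_i b_ix_i=0$
with at most $s$ terms and integer coefficients $|b_i|<s^C$ is equivalent to a
system of size $O(s)$. The auxiliary variables of this system are determined
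as integer linear forms in the $x_i$.
\end{lemma}

\begin{proof}
Suppose first that $0\le b_i<s$. Put $z_s=0$ and
$z_v=z_{v+1}+\sum_{i:b_i=v}x_i$ for $v=s-1,\dots,1$. Then
$\sum_ib_ix_i=\sum_vz_v$, and these equations have total size $O(s)$. In
general, split the coefficients by sign and write them in base $s$. Compute
the $2C$ resulting sums as above, and combine them by Horner's rule. Each
multiplication by $s$ adds $O(s)$ to the size.
\end{proof}

The \emph{height} of a rational subspace $W\subseteq\R^s$ is the covolume of
the lattice $W\cap\Z^s$ in $W$. For a line, it is the length of a shortest
nonzero integer vector. The third lemma lowers the dimension without lowering
the height. Its treatment of large primes follows the idea of Ekedahl's
sieve~\cite{ekedahl}.

\begin{lemma}\label{lem:cut}
Let $r$ be a sufficiently large integer and $s\le r$. Let $W\subseteq\R^s$
have dimension at least $2$ and be defined by integer equations with
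coefficients of absolute value at most $2^r$. There is
$c\in\{1,\dots,r^3\}^s$ such that $W\cap c^\perp$ has dimension $\dim W-1$ and
height at least that of $W$.
\end{lemma}

\begin{proof}
Let $\Lambda=W\cap\Z^s$, and let $c_W$ be the orthogonal projection of $c$
onto $W$. If $c\cdot\Lambda=\Z$, then consecutive level sets of $c$ in
$\Lambda$ lie in hyperplanes at distance $1/\|c_W\|_2$. Intersecting with
$c^\perp$ then multiplies the height by $\|c_W\|_2$. So it suffices to find
$c$ with $c\cdot\Lambda=\Z$ and $\|c_W\|_2\ge1$.

Put $Q=r^3$ and choose $c$ uniformly from $\{1,\dots,Q\}^s$. A unit vector of
$W$ has a coordinate of absolute value at least $s^{-1/2}$. Hence
$\Pr[\|c_W\|_2<1]\le(2\sqrt s+1)/Q=o(1)$.

Call a prime $\rho$ \emph{bad} if it divides all of $c\cdot\Lambda$. A basis
of $\Lambda$ extends to a basis of $\Z^s$, so it is independent modulo $\rho$.
If $\rho$ is bad, then two specified coordinates of $c$ are thus determined
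modulo $\rho$ by the others. This has probability at most $(1/\rho+1/Q)^2$.
The sum of these bounds over $\rho\le Q$ is less than $0.7$.

For larger primes, Cramer's rule gives $a\in\Lambda$ with some $a_i\ne0$, and
a nonzero $a'\in\Lambda$ with $a'_i=0$, both with entries of absolute value at
most $2^{2r^2}$. At most $2r^2$ primes $\rho>Q$ divide $a_i$, and each is bad
with probability at most $4/Q^2$. To handle the rest, expose all coordinates
of $c$ except $c_i$. With probability at least $1-1/Q$ we have
$c\cdot a'\ne0$, and then this number has at most $3r^2$ prime factors. For
each such factor $\rho>Q$ that does not divide $a_i$, at most one value of
$c_i$ makes $\rho$ divide $c\cdot a$. So a bad prime above $Q$ exists with
probability $O(r^2/Q)=o(1)$. The total failure probability is below $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
Choose a prime $q\in[r^{1/6}/2,\,r^{1/6}]$, take $L$ and $G$ from
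Lemma~\ref{lem:map}, and put $k=\lceil r/L\rceil$. Note that
$L=\Theta(q^3)=\Theta(\sqrt r)$. Chain $k$ projective checks, using the $L$
specified plane variables of each as the point variables of the next. This
system has size $O(r)$ and enforces $x^{(i)}=Gx^{(i-1)}/(q^2+q)$ for
$i=1,\dots,k$. All of its variables are determined by $x^{(0)}$. The pairs
$(x^{(0)},x^{(k)})$ form the $L$-dimensional subspace $W\subseteq\R^{2L}$
given by
\[
(q^2+q)^k\,x^{(k)}=G^kx^{(0)} .
\]
For large $r$, the coefficients here have absolute value at most $2^r$.

Since $G$ is invertible modulo $q$, every integer point of $W$ has
$x^{(0)}\in q^k\Z^L$. The projection onto $x^{(0)}$ is injective on $W$ and
does not increase volumes. So $W$ has height at least $q^{kL}\ge q^r$.

Apply Lemma~\ref{lem:cut} a total of $L-1$ times. Each new equation has $2L$
terms and coefficients polynomial in $L$. By Lemma~\ref{lem:long}, adding all
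of them increases the size by $O(L^2)=O(r)$. The solutions now form a rational
line. Let $w$ be an integer vector with coprime entries that spans it. The
restriction of $w$ to $(x^{(0)},x^{(k)})$ is a nonzero integer point on a line
of height at least $q^r$. So some coordinate $H$ of $w$ satisfies
$|H|\ge q^r/\sqrt{2L}\ge r^{r/7}$. We take it as the output.

It remains to create the input. Choose an integer vector $b$ with
$b\cdot w=1$. The equations of the system, including those inside the
projective checks, span $w^\perp$. Choose a basis $\tau_1,\tau_2,\dots$ among
them. It has $O(r)$ members, with integer entries of absolute value $O(r)$.
Write
\[
b=\frac{w}{\|w\|_2^2}+\sum_i\lambda_i\tau_i ,
\]
and subtract $\sum_i\lfloor\lambda_i\rfloor\tau_i$ from $b$. The result is
still an integer vector with $b\cdot w=1$, and now $\|b\|_\infty=O(r^2)$. By
Lemma~\ref{lem:long}, we can add a new variable equal to the inner product of
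$b$ with the old variables, at a cost of $O(r)$ in size. The vector $w$
extends to an integer solution in which this variable equals $1$, and this
solution spans all solutions. We take the new variable as the input.

The final system has $O(r)$ variables and coefficients of absolute value
$O(r)$. By Cramer's rule, the entries of this solution have absolute value
$r^{O(r)}$.
\end{proof}

\end{document}
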